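# The Exact Price of Dimension-Free Bounds for Contractive Stochastic Approximation: Horizon Exponent 7/2 and a Separation from Mini-Batching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time bounds for stochastic approximation (SA) with a $\lambda$-contraction in an arbitrary norm carry a geometric constant, of order $\log d$ for the $\ell_\infty$ norm and $d$ for the $\ell_1$ norm. We determine how far this constant can be removed when the multiplicative noise comes from i.i.d. samples and is $L$-Lipschitz in the iterate. Let $\nu/\sqrt m$ be the error of estimating the map at one point from $m$ samples. Mini-batched iteration reaches accuracy $\varepsilon$ with $O(\nu^2/((1-\lambda)^3\varepsilon^2))$ samples in every norm. We show that, for $\lambda$ near one and in the worst case over norms and dimensions, SA needs more by a factor of exact order $1+L/\sqrt{1-\lambda}$. The lower bound uses a Bellman optimality operator. It holds on every sample path, for all stepsizes in $[0,1]$, and for every averaging of the iterates. We match it with mean-square and maximal concentration bounds in which neither the norm nor the dimension appears, and we show that the mean-square stepsize condition is necessary.

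**Keywords:** stochastic approximation, lower bound, multiplicative noise, mini-batching

## 1. Introduction

Stochastic approximation (SA) computes the fixed point of a map $f$ by moving the iterate a short distance after each noisy evaluation. In reinforcement learning, $f$ is often a contraction in a non-Euclidean norm, and the noise grows with the iterate.

Chandak [1] recently gave an elementary analysis of this setting. For contraction factor $\lambda$ and noise magnitude $\sigma$, the mean-square error after $k$ steps is of order $\zeta_1\sigma^2/((1-\lambda)^3k)$. Here $\zeta_1$ is the squared martingale type-2 constant of the norm. The same constant restricts the initial stepsize, and a similar one enters the concentration bound.

The product $\zeta_1\sigma^2$ measures how slowly the worst martingale of magnitude $\sigma$ averages out. The noise of a given problem may average out much faster. For example, noise generated by a coin flip averages at rate $\sigma/\sqrt m$ at any fixed query point, in every norm. The argument of [1] sees the noise only through a running average and needs no smooth Lyapunov function. This suggests replacing $\zeta_1\sigma^2$ by $\nu^2$, where $\nu/\sqrt m$ is the actual Monte Carlo error at a fixed query point.

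We show that this replacement is false, and that it becomes true after multiplication by

$$\kappa:=1+\frac{L}{\sqrt{1-\lambda}},$$

where $L$ is the Lipschitz constant of the noise. No factor of smaller order works. The loss arises because SA keeps moving its query point, and the noise can sustain a motion that prevents its own cancellation.

### 1.1 Our Contributions

- **A lower bound on every sample path.** We construct an $\ell_\infty$ instance on which SA needs $\Omega(\kappa\nu^2/((1-\lambda)^3\varepsilon^2))$ samples. For constant $L$, the exponent of the horizon $1/(1-\lambda)$ is $7/2$. Adaptive stepsizes, iterate averaging and small batches do not help, whereas large batches remove the factor $\kappa$.
- **The stability threshold.** On a variant of this instance, every constant stepsize in $(0,1]$ above order $(1-\lambda)^2/(\kappa\nu^2)$ gives exponential divergence on every sample path.
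- **Matching upper bounds.** We prove versions of both main theorems of [1] with $\kappa\nu^2$ in place of the geometric constants. The main tool is a one-step drift inequality, valid in every normed space, that controls the distance travelled as well as the error.
- **The necessary regularity.** For $\alpha$-Hölder noise, the dimension-free sample complexity has exact order $\varepsilon^{-1-1/\alpha}$. Thus no exponent below one gives a dimension-free $1/k$ rate.

### 1.2 Related Work

**Upper bounds.** Chen et al. [2] and Chen, Maguluri and Zubeldia [3] obtain mean-square and concentration bounds by smoothing the norm, and their constants depend on the smoothing. Diakonikolas [4] also works in smoothable spaces. Wainwright [5] bounds the error through the noise at the fixed point, but requires each sampled operator to be a quasi-contraction. Mou et al. [6] are closest to our setting. They allow Lipschitz sampled operators in a Banach space and obtain a Gaussian-width leading term for a variance-reduced method. That method queries each sample at two points, and its sample-size requirement involves an entropy integral of the dual ball.

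**Lower bounds.** In [2], the factor $\log d$ is shown to be necessary using independent Gaussian coordinates. There $\nu^2$ already contains $\log d$, so the example does not separate SA from Monte Carlo averaging. Li et al. [7] use the overestimation bias of the maximum to prove that Q-learning is suboptimal. We use that bias too. We combine it with a slow rotation, a standard hard instance for nonexpansive iterations (see, e.g., [8]). The feedback between the rotation and the noise appears to be new, as does the resulting rate.

**Techniques.** Subtracting accumulated noise from the iterate follows Bravo and Cominetti [9] and [1]. Both of our boundedness inductions are adapted from [1]. Freezing the iterate over short windows is classical in the ODE method [10]. Our drift inequality is a Lyapunov-form counterpart, for contractions, of the residual bounds for Krasnosel'skii–Mann iterations in [11, 12, 13]. The idea of tracking distances to past iterates comes from those works. The mini-batch rate is standard (see, e.g., [14]), and time-uniform bounds with an iterated logarithm appear in [15].

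### 1.3 Outline and Notation

Section 2 states the results, Section 3 reduces them to lemmas, and Section 4 lists open questions. The appendices contain the proofs.

We write $\|\cdot\|$ for an arbitrary norm on $\mathbb R^d$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We also write $\lambda'=1-\lambda$ and $\iota=\sqrt{-1}$. The constants $\mathfrak c_i$ are absolute and have not been optimized.

## 2. Problem Formulation and Results

We study the recursion

$$x_{k+1}=x_k+\beta_k\big(f(x_k)-x_k+M_{k+1}\big),\tag{1}$$

where $x_0$ is deterministic and $M_{k+1}=G(x_k,Y_{k+1})$ for a measurable map $G$. When batch sizes $B_k$ are specified, $M_{k+1}$ is instead the average of $G(x_k,\cdot)$ over $B_k$ fresh samples.

**Assumption 1.** For some $\lambda\in[0,1)$, we have $\|f(x)-f(x')\|\le\lambda\|x-x'\|$ for all $x,x'$.

The unique fixed point of $f$ is denoted by $x^*$.

**Assumption 2.** The samples $Y_i$ are i.i.d., and $\mathbb E\,G(x,Y_1)=0$. For all $x,x'$ and $m\ge1$:

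(a) $\mathbb E\big\|\sum_{i=1}^mG(x,Y_i)\big\|^2\le m\nu^2(1+\|x\|^2)$;

(b) $\mathbb E\|G(x,Y_1)-G(x',Y_1)\|^2\le L^2\|x-x'\|^2$.

The concentration bound also uses pointwise conditions. Our hard instances satisfy these as well.

**Assumption 3.** For all $x,x',y$, we have $\|G(x,y)\|^2\le\sigma^2(1+\|x\|^2)$ and $\|G(x,y)-G(x',y)\|\le L\|x-x'\|$.

### 2.1 Lower Bounds

**Theorem 1.** *Let $0<\lambda'\le10^{-6}$, $L\ge0$, $0<\varepsilon\le1/8$ and $\nu\ge128\lambda'\varepsilon$. There is an instance in some $(\mathbb R^d,\|\cdot\|_\infty)$ that satisfies Assumptions 1–3 with $\sigma\le\nu$, has $x^*=0$ and $\|x_0\|_\infty\le8\varepsilon$, and has the following properties.*

*(a) Take any realization of the samples, any stepsizes $\beta_k\in[0,1]$, and any batch sizes $B_k\le\max\{1,\mathfrak c_1\nu^2/(\lambda'\varepsilon)^2\}$. If*

$$\sum_{k<n}B_k\le\mathfrak c_1\frac{\kappa\nu^2}{\lambda'^3\varepsilon^2},$$

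*then every convex combination of $x_0,\dots,x_n$ is at distance greater than $\varepsilon$ from $x^*$.*

*(b) With $\beta_k=1$ and $B_k=\lceil64\nu^2/(\lambda'\varepsilon)^2\rceil$, the iteration achieves $\|x_n-x^*\|_{L^2}\le\varepsilon$ using $O(\nu^2/(\lambda'^3\varepsilon^2))$ samples.*

Part (a) is deterministic, so it covers stepsizes chosen with knowledge of the instance and of all future samples.

**Theorem 2.** *Let $0<\lambda'\le10^{-6}$, $L\ge30\sqrt{\lambda'}$ and $\nu\ge64\lambda'$, and put $\beta^*=\mathfrak c_2\lambda'^2/(\kappa\nu^2)$. There is an $\ell_\infty$ instance satisfying Assumptions 1–3, with $\sigma\le\nu$, $x^*=0$ and $\|x_0\|_\infty=1$, for which the following holds on every sample path. If $\beta^*\le\beta_i\le1$ for all $i<k$, then*

$$\|x_k\|_\infty\ge\frac15\exp\Big(\lambda'\sum_{i<k}\beta_i\Big).$$

Appendix A proves both theorems and gives the constants.

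**Remark 1 (Dimension, and the rate in [1]).** For $L\ge30\sqrt{\lambda'}$ and small $\varepsilon$, the instance of Theorem 1 has $\sigma^2\log d=\Theta(\kappa\nu^2)$. It therefore attains the $\ell_\infty$ rate of [1, 2], although its Monte Carlo constant $\nu^2$ is smaller than $\sigma^2\log d$ by a factor of order $\kappa$. The dimension $d$ is exponentially large. However, the instance restricts to a subspace of dimension $O(\kappa\nu^2/(\lambda'^{5/2}\varepsilon^2))$. For general norms, the required dimension is thus of smaller order than the number of samples.

### 2.2 Mean-Square Error Bound

For the upper bounds we take $\beta_k=\beta/(k+h)$, as in [1], and set

$$\Gamma=2\big(1+\|x^*\|+6\|x_0-x^*\|\big).$$

**Theorem 3.** *Let Assumptions 1 and 2 hold. If $\beta\ge4/\lambda'$ and $h\ge2\beta+\mathfrak c_3\kappa\nu^2\beta^3$, then for all $k\ge0$,*

$$\|x_k-x^*\|_{L^2}\le\frac{6h\|x_0-x^*\|}{k+h}+320\,\Gamma\sqrt{\frac{\kappa\nu^2\beta^3}{k+h}}.$$

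**Remark 2 (Exact sample complexity).** Let $\lambda'\le10^{-6}$, $\nu\ge\lambda'$ and $\varepsilon\le1/128$. Consider all norms, dimensions and instances with $\|x_0\|,\|x^*\|\le1$. By Theorem 1 and Theorem 3 with $\beta=4/\lambda'$, optimally tuned SA has worst-case sample complexity

$$\Theta\left(\frac{\nu^2}{(1-\lambda)^3\varepsilon^2}+\frac{L\,\nu^2}{(1-\lambda)^{7/2}\varepsilon^2}\right)$$

for root-mean-square accuracy $\varepsilon$. Mini-batching needs only the first term on the same class (Lemma 14).

**Remark 3 (The condition on $h$ is necessary).** For $\beta=4/\lambda'$, the condition $h\ge\mathfrak c_3\kappa\nu^2\beta^3$ says that $\beta_0=O(\beta^*)$. Suppose instead that $\beta^*<\beta_0\le1$, and let $k$ be the first index with $\beta_k<\beta^*$. Theorem 2 gives $\|x_k\|_\infty\ge(\beta_0/\beta^*)^4/5$. The right side in Theorem 3 is at most an absolute constant at that time. Hence the condition can be relaxed by at most a constant factor. When $L=\nu\ge1$, the threshold has order $\lambda'^{5/2}/\nu^3$, compared with $\lambda'/\nu^2$ in the Euclidean norm.

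**Remark 4 (Comparison with [1]).** One can always take $\nu^2=\zeta_1\sigma^2$. If $Y_1$ takes $q$ values, one can also take $\nu^2=q\sigma^2$, by expanding the sum in the centered counts of these values. For such noise in the $\ell_1$ norm, Theorem 3 replaces the factor $d$ by $\kappa q$. Unlike [1], it requires i.i.d. samples and Lipschitz noise.

The next result shows what is lost under weaker regularity.

**Corollary 5.** *Fix $\alpha\in(0,1)$ and $H>0$, and replace Assumption 2(b) by $\|G(x,Y_1)-G(x',Y_1)\|_{L^2}\le H\|x-x'\|^\alpha$. For all sufficiently small $\varepsilon$, the worst-case sample complexity in Remark 2 becomes*

$$\Theta\big(\nu^2H^{1/\alpha}\,\lambda'^{-5/2-1/\alpha}\,\varepsilon^{-1-1/\alpha}\big),$$

*with constants depending only on $\alpha$.*

### 2.3 Concentration Bound

**Theorem 4.** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and put $\Lambda_k=\log\frac{2+\log_2(1+k/h)}{\delta}$. Suppose $\beta\ge4/\lambda'$ and*

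$$h\ge2\beta+\mathfrak c_4\big(\kappa\nu^2\beta^3+\sigma^2\beta^2\log(2/\delta)\big).$$

*Then, with probability at least $1-\delta$, for all $k\ge0$,*

$$\|x_k-x^*\|\le\frac{6h\|x_0-x^*\|}{k+h}+650\,\Gamma\sqrt{\frac{\kappa\nu^2\beta^3+\sigma^2\beta^2\Lambda_k}{k+h}}.$$

**Remark 5 (The confidence term).** As in [1], the sub-Gaussian tail uses an $h$ that grows with $\log(1/\delta)$. For $\beta=4/\lambda'$, the confidence term has coefficient of order $\sigma^2/\lambda'^2$, which involves neither $\kappa$ nor the norm. The corresponding coefficient in [1] is $\sigma^2/\lambda'^3$ times a norm-equivalence constant.

## 3. Proof Outline

### 3.1 Lower Bounds

The instance carries a wave around a cycle of states. The wave rotates at speed about $\sqrt{\lambda'}$ and is damped at rate about $\lambda'$. Its phase selects the directions that receive noise, and the selection changes before the noise can cancel. The maximum over actions turns the uncancelled noise into a bias that sustains the wave.

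Assume $\lambda'\le10^{-6}$ and $L\ge30\sqrt{\lambda'}$. Smaller $L$ is handled in Appendix A.5. Set

$$K=\Big\lceil\frac{2\pi}{\sqrt{\lambda'}}\Big\rceil,\quad\vartheta=\frac{2\pi}K,\quad\gamma=32\lambda',\quad Q=\Big\lfloor\frac1{5\sqrt{\lambda'}}\Big\rfloor,\quad P=\Big\lfloor\frac L{\gamma Q}\Big\rfloor,\quad J=PQ.$$

Then $0.99\sqrt{\lambda'}\le\vartheta\le\sqrt{\lambda'}$, $Q\ge200$, $P\ge4$ and $L/2\le\gamma J\le L$. The free parameters are an integer $q\ge4$, an amplitude $r_0>0$, and a cap $R\in[r_0,\infty]$.

Coordinates are pairs $(j,a)$ of a state $j\in\mathbb Z_K$ and an action $a\in\{\pm1\}^{P\times q}$, so $d=K2^{Pq}$. The map is the Bellman optimality operator of a deterministic cycle with zero rewards:

$$f(x)(j,a)=\lambda\max_{a'}x(j-1,a').$$

It is a $\lambda$-contraction in $\ell_\infty$ with fixed point $0$. The wave is the Fourier coefficient

$$u(x)=\frac1d\sum_{j,a}x(j,a)e^{\iota j\vartheta}.$$

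Its phase is $\varphi=\arg u(x)$, and its capped amplitude is $r=\min\{|u(x)|,R\}$. Define $g(t)=(1+\cos t)/2$ and

$$\psi_p(\varphi)=\max\Big\{0,\ 1-\operatorname{dist}\Big(\frac{J\varphi}{2\pi},\,p+P\mathbb Z\Big)\Big\},\qquad p=1,\dots,P.$$

Thus $\psi(\varphi)$ is a probability vector that is $2\pi$-periodic in $\varphi$. With $Y$ uniform on $\{1,\dots,q\}$ and $\mathbf e_Y$ the corresponding basis vector, let

$$G(x,Y)(j,a)=\gamma\,r\,g(j\vartheta-\varphi)\,\big\langle a,\ \psi(\varphi)\otimes(\mathbf e_Y-\mathbf 1/q)\big\rangle,$$

with $G=0$ when $u(x)=0$. The initial point is $x_0(j,a)=4r_0\,g(j\vartheta)$.

**Lemma 6.** *The noise has mean zero, and each $G(\cdot,Y)$ is $L$-Lipschitz. Moreover, $\|G(x,Y)\|_\infty\le2\gamma r$ and $\mathbb E\|\sum_{i=1}^mG(x,Y_i)\|_\infty^2\le mq\gamma^2r^2$, where $r\le\min\{\|x\|_\infty,R\}$.*

Now fix any samples, any stepsizes in $[0,1]$, and any batch sizes $B_k\le q/4$. Write $u_k,\varphi_k,r_k$ for the quantities attached to $x_k$. Let $\mu_k$ be the empirical distribution of the batch used at step $k$, and put

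$$v_k=\psi(\varphi_k)\otimes(\mu_k-\mathbf 1/q),\qquad\omega_{k,i}=\beta_i\prod_{l=i+1}^{k-1}(1-\beta_l),\qquad t_k=\sum_{i<k}\beta_i.$$

Note that $\|v_k\|_1\le2$, where $\|\cdot\|_1$ is the entrywise norm. By induction, $x_k(j,a)=s_{k,j}+\langle a,y_{k,j}\rangle$, where

$$s_{k+1,j}=(1-\beta_k)s_{k,j}+\beta_k\lambda\big(s_{k,j-1}+\|y_{k,j-1}\|_1\big),\qquad y_{k,j}=\gamma\sum_{i<k}\omega_{k,i}\,r_i\,g(j\vartheta-\varphi_i)\,v_i.\tag{2}$$

Since $u_k=\frac1K\sum_js_{k,j}e^{\iota j\vartheta}$, it follows that

$$u_{k+1}=(1-\beta_k)u_k+\beta_k\lambda e^{\iota\vartheta}(u_k+w_k),\qquad w_k:=\frac1K\sum_j\|y_{k,j}\|_1e^{\iota j\vartheta}.\tag{3}$$

We will also use the identity

$$\frac1K\sum_jg(j\vartheta-\varphi)e^{\iota j\vartheta}=\frac14e^{\iota\varphi},\tag{4}$$

which in particular gives $u_0=r_0$. The first step is to show that the phase advances steadily.

**Lemma 7.** *For all $k$, we have $u_k\ne0$ and $\sum_{i<k}\omega_{k,i}r_i\le2r_k$. The phases can be chosen in $\mathbb R$ so that*

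$$\tfrac12\vartheta\beta_k\le\varphi_{k+1}-\varphi_k\le\tfrac32\vartheta\beta_k,\qquad|\log(r_{k+1}/r_k)|\le\tfrac12\vartheta\beta_k.$$

Call step $i$ *short* if $\beta_i<\underline\beta B_i$, where

$$\underline\beta:=\frac{32\pi}{J\vartheta q}\le\frac{7000}{\kappa q}.\tag{5}$$

Let $\pi_k=\prod_{l<k}(1-\beta_l)+\sum_{i<k,\ i\text{ short}}\omega_{k,i}\in[0,1]$. This is the weight carried at time $k$ by the initial condition and the short steps. When it is small, the bias $w_k$ pushes the wave outward.

**Lemma 8.** *For all $k$, we have $\operatorname{Re}\big(\lambda e^{\iota\vartheta}w_ke^{-\iota\varphi_k}\big)\ge\gamma r_k\big(\tfrac18-5\pi_k\big)$.*

Comparing this push with the damping gives the main estimate.

**Lemma 9.** *Let $\bar x_k$ be the average of the coordinates of $x_k$. Then*

$$\bar x_k\ge r_k\ge\min\{R,\ r_0e^{\lambda't_k}\}\cdot\exp\Big(-320\lambda'\Big(1+\sum_{i<k,\ i\text{ short}}\beta_i\Big)\Big).$$

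To halve the amplitude, the short stepsizes must therefore sum to order $1/\lambda'$. This costs order $1/(\lambda'\underline\beta)$ samples. Theorems 1 and 2 follow by choosing $q$, $r_0$ and $R$.

### 3.2 Mean-Square and Concentration Bounds

In the example, the iterate travels about $1/\sqrt{\lambda'}$ times its distance from $x^*$ during one horizon. The next lemma shows that no contraction, in any norm, allows a larger order.

**Lemma 10.** *Let $f$ be a $\lambda$-contraction of a normed space, with fixed point $x^*$. Suppose $z_{k+1}=z_k+\beta_k(f(z_k)-z_k)+e_k$ with $\beta_k\in[0,1/2]$. Then there are numbers $V_k\ge\|z_k-x^*\|$, with $V_0=6\|z_0-x^*\|$, such that*

$$V_{k+1}\le\Big(1-\frac{\lambda'\beta_k}4\Big)V_k-\frac{\sqrt{\lambda'}}4\beta_k\|f(z_k)-z_k\|+6\|e_k\|.$$

The negative term pays for freezing the argument of $G$ over a block of steps. Define

$$\tau=\frac1{50\kappa},\qquad k_0=0,\qquad m_b=\lceil\tau/\beta_{k_b}\rceil,\qquad k_{b+1}=k_b+m_b.$$

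**Lemma 11.** *Let $f$ be as in Lemma 10, and let $\beta_k=\beta/(k+h)$ with $\beta\ge4/\lambda'$ and $h\ge2\beta$. Let $x_k$ satisfy (1) with arbitrary vectors $M_{k+1}$. Suppose that vectors $\widehat M_{k+1}$ satisfy*

$$\|M_{k+1}-\widehat M_{k+1}\|\le L\|x_k-x_{k_b}\|\qquad(k_b\le k<k_{b+1}).$$

*Put $S_b=(k_b+h)\max_{k_b\le k\le k_{b+1}}\big\|\sum_{i=k_b}^{k-1}\beta_i\widehat M_{i+1}\big\|$. Then, for all $n\ge0$,*

$$(n+h)\|x_n-x^*\|\le6h\|x_0-x^*\|+20\sum_{b:\,k_b<n}S_b.$$

We apply this with $\widehat M_{k+1}=G(x_{k_b},Y_{k+1})$. These vectors are conditionally independent within a block, so Assumption 2(a) controls $S_b$. Applying the lemma in $L^2$ gives Theorem 3, and applying it on each sample path gives Theorem 4.

## 4. Conclusions and Open Directions

For i.i.d. Lipschitz noise, the geometric constants in [1] can be replaced by the Monte Carlo constant at a cost of exact order $1+L/\sqrt{1-\lambda}$. This cost is specific to iteration (1) with small batches. Two questions remain.

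- **Moderate dimensions and horizons.** Our lower bounds take $\lambda$ close to one and let the dimension grow. We do not determine the exact complexity for each fixed $d$, or for $\lambda$ far from one.
- **Structured noise.** The map in our example is a Bellman operator, but the noise is not that of synchronous Q-learning, whose sampled operators are contractions. It would be useful to know whether importance-weighted algorithms suffer the same loss.

## Appendix A. Proofs required for the lower bounds (Theorems 1 and 2)

### A.1 Proof of Lemma 6

The mean is zero because $\mathbb E\,\mathbf e_Y=\mathbf 1/q$. We have $|u(x)|\le\|x\|_\infty$ and $\max_a|\langle a,y\rangle|=\|y\|_1$. The two size bounds then follow from $\|\mathbf e_Y-\mathbf 1/q\|_1\le2$ and

$$\mathbb E\Big\|\sum_{i=1}^m(\mathbf e_{Y_i}-\mathbf 1/q)\Big\|_1^2\le q\,\mathbb E\Big\|\sum_{i=1}^m(\mathbf e_{Y_i}-\mathbf 1/q)\Big\|_2^2\le qm.$$

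For the Lipschitz bound, consider the continuous map $F_j(u)=\min\{|u|,R\}\,g(j\vartheta-\varphi)\psi(\varphi)$ from $\mathbb C$ to $\ell_1^P$. The function $g$ is $\frac12$-Lipschitz, and $\psi$ is $(J/\pi)$-Lipschitz into $\ell_1^P$. So $F_j$ changes at rate at most $1$ radially and at most $\frac12+J/\pi$ tangentially. Its Lipschitz constant is at most $\frac32+J/\pi\le J/2$. Since $u(\cdot)$ is linear with norm at most one, $G(\cdot,Y)$ is Lipschitz with constant $2\gamma\cdot J/2\le L$. ∎

### A.2 Proof of Lemma 7

Write $\bar r_k=\sum_{i<k}\omega_{k,i}r_i$. Suppose $u_k\ne0$ and $\bar r_k\le2r_k$, which is true for $k=0$. By (2), $|w_k|\le2\gamma\bar r_k\le4\gamma|u_k|$. By (3), $u_{k+1}=u_k(1+\beta_k\chi)$ with $\chi=\lambda e^{\iota\vartheta}(1+w_k/u_k)-1$, and

$$|\chi-\iota\vartheta|\le\vartheta^2/2+\lambda'+4\gamma\le130\lambda'\le\vartheta/7.$$

In particular, $u_{k+1}\ne0$. Using $|\operatorname{Log}(1+z)-z|\le|z|^2$ for $|z|\le1/2$, we obtain

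$$|\operatorname{Log}(1+\beta_k\chi)-\iota\vartheta\beta_k|\le\vartheta\beta_k/2.$$

The imaginary part gives the phase bound. The real part gives the amplitude bound, since capping at $R$ cannot increase a difference of logarithms. Finally,

$$\bar r_{k+1}=(1-\beta_k)\bar r_k+\beta_kr_k\le(2-\beta_k)r_k\le2e^{-\beta_k/2}e^{\vartheta\beta_k/2}r_{k+1}\le2r_{k+1},$$

which closes the induction. ∎

### A.3 Proof of Lemma 8

Let $k'\le k$ be the smallest index with $t_k-t_{k'}\le7$. For $k'\le i\le k$, Lemma 7 gives

$$0\le\varphi_k-\varphi_i\le11\vartheta,\qquad|r_i/r_k-1|\le4\vartheta.\tag{6}$$

If $k'>0$, then $t_k-t_{k'}>6$, so $\prod_{l=k'}^{k-1}(1-\beta_l)\le e^{-6}$. In all cases,

$$\sum_{i<k'}\omega_{k,i}\le e^{-6},\qquad\sum_{i<k'}\omega_{k,i}r_i\le2e^{-6}r_{k'}\le4e^{-6}r_k.\tag{7}$$

Let $\mathcal I$ be the set of indices in $[k',k)$ that are not short, and put $\tilde y=\sum_{i\in\mathcal I}\omega_{k,i}v_i$.

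We first show that this sum does not cancel. Fix a row $p$. The set $\{\psi_p>0\}$ consists of intervals of length $4\pi/J$, separated by gaps of length

$$2\pi(P-2)/J\ge\pi/Q\ge15\vartheta.$$

Let $i_1<\dots<i_m$ be the indices in $\mathcal I$ with $\psi_p(\varphi_i)>0$, if there are any. By (6), their phases lie in a single interval. Hence

$$\frac{4\pi}J\ge\varphi_{i_m}-\varphi_{i_1}\ge\frac\vartheta2\sum_{l<m}\beta_{i_l}\ge\frac{\vartheta\underline\beta}2\sum_{l<m}B_{i_l}.$$

By (5), $\sum_{l<m}B_{i_l}\le q/4$. Including the last batch, at most $q/2$ samples contribute to row $p$ of $\tilde y$. By Lemma 12, this row has $\ell_1$ norm at least $\sum_{i\in\mathcal I}\omega_{k,i}\psi_p(\varphi_i)$. Now sum over $p$, and use $\prod_{l<k}(1-\beta_l)+\sum_{i<k}\omega_{k,i}=1$ and (7):

$$\|\tilde y\|_1\ge\sum_{i\in\mathcal I}\omega_{k,i}\ge1-\pi_k-e^{-6}.\tag{8}$$

Next we compare $y_{k,j}$ with $\tilde y$. For $i\in\mathcal I$, (6) gives

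$$\big|(r_i/r_k)g(j\vartheta-\varphi_i)-g(j\vartheta-\varphi_k)\big|\le10\vartheta.$$

Split the sum in (2) into $\mathcal I$, the short indices in $[k',k)$, and the indices below $k'$. By (6) and (7),

$$\Big\|\frac{y_{k,j}}{\gamma r_k}-g(j\vartheta-\varphi_k)\tilde y\Big\|_1\le2\big(10\vartheta+2\pi_k+4e^{-6}\big)\le0.04+4\pi_k.$$

The reverse triangle inequality and (4) now give

$$\Big|\frac{w_k}{\gamma r_k}-\frac14\|\tilde y\|_1e^{\iota\varphi_k}\Big|\le0.04+4\pi_k.$$

Since $\frac14\lambda\cos\vartheta\ge\frac15$, we conclude from (8) that

$$\frac{\operatorname{Re}(\lambda e^{\iota\vartheta}w_ke^{-\iota\varphi_k})}{\gamma r_k}\ge\frac{1-\pi_k-e^{-6}}5-0.04-4\pi_k\ge\frac18-5\pi_k.\qquad∎$$

### A.4 Proof of Lemma 9

By (2), all $s_{k,j}$ are nonnegative. Hence $\bar x_k=\frac1K\sum_js_{k,j}\ge|u_k|\ge r_k$.

Project (3) onto the direction $e^{\iota\varphi_k}$. Lemma 8 and the inequality $\lambda\cos\vartheta\ge1-2\lambda'$ give

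$$|u_{k+1}|\ge(1-2\lambda'\beta_k)|u_k|+\lambda'\beta_kr_k(4-160\pi_k)\ge r_k\big(1+2\lambda'\beta_k-160\lambda'\beta_k\pi_k\big).$$

For $s,t\in[0,1/4]$ we have $e^{s-2t}\le(1+2s)(1-t)\le1+2s-t$. Therefore

$$r_{k+1}\ge\min\{R,\ r_ke^{\lambda'\beta_k}\}\,e^{-320\lambda'\beta_k\pi_k}.$$

By induction, $r_k\ge\min\{R,r_0e^{\lambda't_k}\}\exp(-320\lambda'\sum_{i<k}\beta_i\pi_i)$.

Finally, $\pi_0=1$ and $\pi_{i+1}=(1-\beta_i)\pi_i+\beta_i\mathbb 1\{i\text{ short}\}$. Summing this recursion yields $\sum_{i<k}\beta_i\pi_i\le1+\sum_{i<k,\ i\text{ short}}\beta_i$. ∎

### A.5 Proof of Theorem 1

Let $N=\sum_{k<n}B_k$ and $q=\lfloor(\nu/(64\lambda'\varepsilon))^2\rfloor$. Then $q\ge4$ and $\nu^2/(\lambda'\varepsilon)^2\le8192q$. With $\mathfrak c_1=10^{-11}$, the hypotheses of part (a) imply

$$B_k\le q/4,\qquad\lambda'N\le10^{-7}\kappa q.\tag{9}$$

**Case $L\ge30\sqrt{\lambda'}$.** Use the construction of Section 3.1 with $r_0=R=2\varepsilon$. Lemma 6 verifies the assumptions, with $\sigma=128\lambda'\varepsilon$. The short stepsizes before time $n$ sum to at most $\underline\beta N$. By (5) and (9), $320\lambda'\underline\beta N\le1/4$. Lemma 9 then gives

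$$\bar x_k\ge2\varepsilon e^{-320\lambda'-1/4}>\varepsilon\qquad(k\le n).$$

The coordinate average is linear and is bounded by the $\ell_\infty$ norm, so part (a) follows.

**Case $L<30\sqrt{\lambda'}$.** Here $\kappa\le31$, and no rotation is needed. Index the coordinates by $a\in\{\pm1\}^q$, and let

$$f(x)(a)=\lambda\max_{a'}x(a'),\qquad G(x,Y)(a)=64\lambda'\varepsilon\langle a,\mathbf e_Y-\mathbf 1/q\rangle,\qquad x_0\equiv2\varepsilon.$$

The assumptions hold as in Lemma 6, and $G$ does not depend on $x$. The iterates are $x_k(a)=s_k+\langle a,y_k\rangle$, where

$$s_{k+1}=(1-\lambda'\beta_k)s_k+\lambda\beta_k\|y_k\|_1,\qquad y_k=64\lambda'\varepsilon\sum_{i<k}\omega_{k,i}(\mu_i-\mathbf 1/q).$$

Call $i<k$ *light at time $k$* if $\omega_{k,i}<2B_i/q$. Let $\pi_k'$ be $\prod_{l<k}(1-\beta_l)$ plus the total weight $\omega_{k,i}$ of the light indices. The other indices have total weight $1-\pi_k'$ and involve at most $q/2$ samples. By Lemma 12 and the triangle inequality,

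$$\lambda\|y_k\|_1\ge\tfrac1{32}\|y_k\|_1\ge2\lambda'\varepsilon(1-3\pi_k').$$

A light index stays light, and $\beta_l\omega_{l,i}=\omega_{l,i}-\omega_{l+1,i}$. Telescoping gives $\sum_{l<n}\beta_l\pi_l'\le1+2N/q$. Unrolling the recursion for $2\varepsilon-s_k$ and using (9), we get

$$\bar x_k=s_k\ge2\varepsilon-6\lambda'\varepsilon(1+2N/q)>\varepsilon\qquad(k\le n).$$

This proves part (a). In both cases, part (b) follows from Lemma 14. ∎

### A.6 Proof of Theorem 2

Take $r_0=1/4$, $R=\infty$ and $q=\lfloor(\nu/\gamma)^2\rfloor\ge4$. Lemma 6 verifies the assumptions, with $\sigma=64\lambda'$. By (5), $\underline\beta\le7000\cdot2048\,\lambda'^2/(\kappa\nu^2)\le\beta^*$. So no step before time $k$ is short, and Lemma 9 gives

$$\|x_k\|_\infty\ge\tfrac14e^{-320\lambda'}e^{\lambda't_k}\ge\tfrac15e^{\lambda't_k}.\qquad∎$$

**Values of constants in Theorems 1 and 2:** $\mathfrak c_1=10^{-11}$ and $\mathfrak c_2=1.5\times10^7$.

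## Appendix B. Proofs required for the upper bounds (Theorems 3 and 4)

### B.1 Proof of Lemma 10

Let $\eta=\sqrt{\lambda'}/2\le1/2$ and $\rho_k=\|f(z_k)-z_k\|$. Define

$$\Phi_0(y)=\|y-x^*\|,\qquad\Phi_{k+1}(y)=(1-\eta\beta_k)\Phi_k(y)+\eta\beta_k\|y-z_k\|,$$

$$W_0=\|z_0-x^*\|,\qquad W_{k+1}=(1-\eta\beta_k)W_k+\|e_k\|.$$

Thus $\Phi_k(y)$ is a weighted average of the distances from $y$ to $x^*$ and to the past iterates. It is convex and $1$-Lipschitz. We claim that, for all $k$ and $y$,

$$(1-\eta)\Phi_k(f(y))+\eta\|f(y)-z_k\|\le\lambda\Phi_k(y)+\eta W_k.\tag{10}$$

Denote the left side by $A_k$. For $k=0$, we have $A_0\le\|f(y)-x^*\|+\eta W_0$, which gives (10). Next,

$$\|f(y)-z_{k+1}\|\le(1-\beta_k)\|f(y)-z_k\|+\lambda\beta_k\|y-z_k\|+\|e_k\|.$$

Since $(1-\eta)\beta_k+(1-\beta_k)=1-\eta\beta_k$, this gives

$$A_{k+1}\le(1-\eta\beta_k)A_k+\lambda\eta\beta_k\|y-z_k\|+\eta\|e_k\|.$$

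The right side of (10) satisfies the same recursion with equality, which proves the claim.

Now put $D_k=\Phi_k(z_k)$. The Lipschitz property of $\Phi_{k+1}$ and the convexity of $\Phi_k$ give

$$D_{k+1}\le(1-\eta\beta_k)\big[(1-\beta_k)D_k+\beta_k\Phi_k(f(z_k))\big]+\eta\beta_k^2\rho_k+\|e_k\|.$$

By (10) with $y=z_k$, we have $\Phi_k(f(z_k))\le(\lambda D_k-\eta\rho_k+\eta W_k)/(1-\eta)$. After substitution, the coefficient of $D_k$ is

$$1-\frac{\beta_k}{1-\eta}\big[\lambda'(1-\eta\beta_k)-\eta^2(1-\beta_k)\big]\le1-\frac{\lambda'\beta_k}2.$$

The coefficient of $\rho_k$ is $-\eta\beta_k(1-\beta_k)/(1-\eta)\le-\eta\beta_k/2$. The coefficient of $W_k$ is at most $2\eta\beta_k$. Hence

$$D_{k+1}+4W_{k+1}\le\Big(1-\frac{\lambda'\beta_k}2\Big)D_k+\Big(1-\frac{\eta\beta_k}2\Big)4W_k-\frac\eta2\beta_k\rho_k+5\|e_k\|.$$

Also, $\|z_{k+1}-x^*\|\le(1-\lambda'\beta_k)\|z_k-x^*\|+\|e_k\|$. Since $\eta/2\ge\lambda'/4$, the lemma holds with $V_k=\|z_k-x^*\|+D_k+4W_k$. ∎

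### B.2 Proof of Lemma 11

For $k_b\le k<k_{b+1}$, let $\xi_k=\sum_{i=k_b}^{k-1}\beta_i\widehat M_{i+1}$ and $z_k=x_k-\xi_k$. Define

$$e_k'=\beta_k\big(f(x_k)-f(z_k)-\xi_k+M_{k+1}-\widehat M_{k+1}\big).$$

Then $z_k$ satisfies the recursion of Lemma 10 with $e_k=e_k'$, except at the last index of each block. At that index, $e_k$ is $e_k'$ plus the full block sum $\sum_{i=k_b}^{k_{b+1}-1}\beta_i\widehat M_{i+1}$.

Fix $n$ and a block with $k_b<n$. Let $I=[k_b,\min\{k_{b+1},n\})$, and put

$$\bar S=\frac{S_b}{k_b+h},\qquad U=\sum_{k\in I}\beta_k\rho_k,\qquad\Delta=\max_{k\in I}\|x_k-x_{k_b}\|.$$

We have $e'_{k_b}=0$, and the remaining stepsizes in the block sum to at most $(m_b-1)\beta_{k_b}\le\tau$. Hence

$$\sum_{k\in I}\|e_k'\|\le\tau(2\bar S+L\Delta),\qquad\Delta\le\bar S+U+\tau(2\bar S+L\Delta).$$

Since $\tau\le1/50$ and $L\tau\le\sqrt{\lambda'}/50$, we get $\Delta\le\frac{50}{49}(1.04\bar S+U)$. It follows that

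$$\sum_{k\in I}\|e_k\|\le1.1\bar S+\frac{\sqrt{\lambda'}}{49}U.\tag{11}$$

Because $\lambda'\beta\ge4$, Lemma 10 gives

$$(k+h)V_{k+1}\le(k+h-1)V_k+(k+h)\Big(6\|e_k\|-\frac{\sqrt{\lambda'}}4\beta_k\rho_k\Big).$$

Within the block, $k_b+h\le k+h\le2(k_b+h)$ by Lemma 13(b). By (11), the last term summed over $I$ is at most

$$(k_b+h)\Big(13.2\,\bar S+\Big(\frac{12}{49}-\frac14\Big)\sqrt{\lambda'}\,U\Big)\le14S_b.$$

Telescoping yields $(n+h-1)V_n\le6(h-1)\|x_0-x^*\|+14\sum_{k_b<n}S_b$.

Either $\xi_n=0$, or $n$ lies in a block with $k_b<n$ and $(n+h)\|\xi_n\|\le2S_b$. Now use $\|x_n-x^*\|\le V_n+\|\xi_n\|$, together with $\frac{h-1}{n+h-1}\le\frac h{n+h}$ and $\frac{n+h}{n+h-1}\le\frac87$. This gives the claim. ∎

### B.3 Proof of Theorem 3

Apply Lemma 11 in $L^2(\Omega;\mathbb R^d)$, on which $f$ acts as a $\lambda$-contraction. The iterates belong to this space by Assumption 2(a). Take $\widehat M_{k+1}=G(x_{k_b},Y_{k+1})$. The hypothesis of the lemma follows from Assumption 2(b), since $Y_{k+1}$ is independent of $(x_k,x_{k_b})$. Conditioning on $x_{k_b}$ and using Lemma 13(a), we get

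$$S_b\le\beta\nu\sqrt{m_b}\,\big(1+\|x_{k_b}\|_{L^2}\big).$$

Suppose $1+\|x_k\|_{L^2}\le\Gamma$ for all $k<n$, which is vacuous for $n=0$. Lemmas 11 and 13(b) give

$$(n+h)\|x_n-x^*\|_{L^2}\le6h\|x_0-x^*\|+320\,\Gamma\sqrt{\kappa\nu^2\beta^3(n+h)}.$$

This is the claimed bound at time $n$. Since $h\ge640^2\kappa\nu^2\beta^3$, it also implies $1+\|x_n\|_{L^2}\le\Gamma/2+\Gamma/2$, which closes the induction. ∎

### B.4 Proof of Theorem 4

Apply Lemma 11 on each sample path, with the same $\widehat M_{k+1}$. Let $\mathcal F_k$ be generated by $Y_1,\dots,Y_k$, and define

$$\widetilde S_b=S_b\,\mathbb 1\{1+\|x_{k_b}\|\le\Gamma\},\qquad Z_b=\widetilde S_b-\mathbb E[\widetilde S_b\mid\mathcal F_{k_b}].$$

Doob's $L^2$ inequality and Lemma 13(a) give $\mathbb E[\widetilde S_b\mid\mathcal F_{k_b}]\le2\beta\nu\Gamma\sqrt{m_b}$.

We use the bounded-differences inequality [16] in the following form. If a function $F$ of $m$ independent variables changes by at most $c$ when one variable changes, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2mc^2/8}$. Given $\mathcal F_{k_b}$, this applies to $\widetilde S_b$ with $m=m_b$ and $c=2\beta\sigma\Gamma$. Hence

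$$\mathbb E[e^{tZ_b}\mid\mathcal F_{k_b}]\le\exp\big(t^2m_b\beta^2\sigma^2\Gamma^2/2\big).$$

For $j\ge0$, consider the times $n$ with $2^jh\le n+h<2^{j+1}h$. By Lemma 13(b), they satisfy $\sum_{k_b<n}m_b\le2^{j+2}h$. The maximal inequality for the exponential supermartingale gives

$$\mathbb P\Big(\text{for some such }n:\ \sum_{k_b<n}Z_b>4\beta\sigma\Gamma\sqrt{2^jh\log\tfrac{j+2}\delta}\Big)\le\frac{\delta^2}{(j+2)^2}.$$

These probabilities sum to less than $\delta$. So, with probability at least $1-\delta$, for all $n$,

$$20\sum_{k_b<n}\widetilde S_b\le\Gamma\sqrt{n+h}\,\Big(640\sqrt{\kappa\nu^2\beta^3}+80\beta\sigma\sqrt{\Lambda_n}\Big).\tag{12}$$

We have $\Lambda_n\le\Lambda_0+n/h\le2\Lambda_0(n+h)/h$. The condition on $h$ therefore makes the right side of (12) at most $\Gamma(n+h)/2$.

Work on the event (12), and suppose $1+\|x_k\|\le\Gamma$ for all $k<n$. Then $S_b=\widetilde S_b$ whenever $k_b<n$. Lemma 11, (12) and the Cauchy–Schwarz inequality give the claimed bound at time $n$. Lemma 11 and (12) also give $1+\|x_n\|\le\Gamma$, which closes the induction. ∎

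**Values of constants in Theorems 3 and 4:** $\mathfrak c_3=640^2$ and $\mathfrak c_4=2560^2$.

## Appendix C. Hölder Noise Model (Corollary 5)

For $A>0$, put $L_A=H^{1/\alpha}A^{1-1/\alpha}$. Considering separately $t\le(A/H)^{1/\alpha}$ and $t>(A/H)^{1/\alpha}$ shows that

$$\min\{A,L_At\}\le Ht^\alpha\le A+L_At\qquad(t\ge0).\tag{13}$$

For the lower bound, apply Theorem 1 with $L=L_A$ and $A=256\lambda'\varepsilon$. Its noise is $L_A$-Lipschitz and bounded by $A/2$. By (13), it is $\alpha$-Hölder with constant $H$.

For the upper bound, take $A=\lambda'\varepsilon/320$, $L=L_A$ and $\beta=4/\lambda'$. In the proof of Theorem 3, (13) and Jensen's inequality give

$$\|M_{k+1}-\widehat M_{k+1}\|_{L^2}\le A+L\|x_k-x_{k_b}\|_{L^2}.$$

Moving each $\widehat M_{k+1}$ toward $M_{k+1}$ by an $L^2$ distance of at most $A$ restores the hypothesis of Lemma 11. This increases $S_b$ by at most $\beta m_bA$. By Lemma 13(b), the error bound increases by at most $40\beta A=\varepsilon/2$. The induction then goes through with $\Gamma+1$ in place of $\Gamma$.

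In both cases, $\kappa=\Theta(L_A/\sqrt{\lambda'})$ for small $\varepsilon$. Substituting into $\kappa\nu^2/(\lambda'^3\varepsilon^2)$ proves the corollary. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 12.** *If $\mu\in\mathbb R^q$ is nonnegative, has total mass $c$, and has at most $q/2$ nonzero entries, then $\|\mu-c\mathbf 1/q\|_1\ge c$.*

*Proof.* The difference has sum zero, so its norm is twice the mass of its negative part. The zero entries of $\mu$ contribute at least $c/2$ to that mass. ∎

**Lemma 13.** *(a) Under Assumption 2(a), if $0\le c_i\le c$, then*

$$\Big\|\sum_{i=1}^mc_iG(x,Y_i)\Big\|_{L^2}\le c\nu\sqrt m\,(1+\|x\|).$$

*(b) If $\beta\ge4$ and $h\ge2\beta$, then $k_{b+1}+h\le1.13(k_b+h)$, and*

$$\sum_{k_b<n}m_b\le2(n+h),\qquad\sum_{k_b<n}\sqrt{m_b}\le16\sqrt{\kappa\beta(n+h)}.$$

*Proof.* (a) The left side is convex in $(c_i)$, so its maximum over $[0,c]^m$ is attained at a vertex. There Assumption 2(a) applies to at most $m$ samples.

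(b) Write $h_b=k_b+h\ge8$. Then $m_b\le1+h_b/200\le0.13h_b$, which gives the first two claims. Since $m_b\ge\tau h_b/\beta$,

$$\sqrt{m_b}\le\sqrt{\beta/\tau}\,\frac{m_b}{\sqrt{h_b}}\le\sqrt{50\kappa\beta}\,\big(1+\sqrt{1.13}\big)\big(\sqrt{h_{b+1}}-\sqrt{h_b}\big).$$

The sum telescopes, and the last $h_{b+1}$ is at most $1.13(n+h)$. ∎

**Lemma 14.** *Let Assumptions 1 and 2(a) hold, with $\|x^*\|\le1$, $\varepsilon\le1$ and $\|x_0-x^*\|_{L^2}\le\min\{2,8\varepsilon\}$. Here $x_0$ may be random if it is independent of the samples. Take $\beta_k=1$ and $B_k=\lceil64\nu^2/(\lambda'\varepsilon)^2\rceil$. Then $\|x_n-x^*\|_{L^2}\le\varepsilon$ for $n=\lceil3/\lambda'\rceil$. If $\nu\ge\lambda'$, accuracy $\varepsilon$ can be reached from any $\|x_0\|\le1$ with $O(\nu^2/(\lambda'^3\varepsilon^2))$ samples.*

*Proof.* Let $d_k=\|x_k-x^*\|_{L^2}$. If $d_k\le2$, then

$$d_{k+1}\le\lambda d_k+4\nu/\sqrt{B_k}\le\lambda d_k+\lambda'\varepsilon/2\le2.$$

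Hence $d_n\le8e^{-3}\varepsilon+\varepsilon/2\le\varepsilon$. For the last claim, apply this successively with targets $1,1/8,1/64,\dots$. The sample counts form a geometric series up to constant factors. ∎
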